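# Reaching the Pareto Front: Two, Three and Four Objectives Cost ε⁻², ε⁻³ and ε⁻⁴ in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective reinforcement learning (MORL) aims at a Pareto optimal policy that reflects a given preference. Existing guarantees show that $\tilde O(\varepsilon^{-2})$ episodes bring the Tchebycheff scalarization within $\varepsilon$ of its minimum, but such a policy can be far from every Pareto optimal one. We determine how many episodes are needed if the value vector must also lie close to the Pareto front. For $m$ objectives, any fixed preference with positive entries, and accuracy $\varepsilon$ in both requirements, the minimax sample complexity is $\tilde\Theta(\varepsilon^{-\min\{m,4\}})$. As $\varepsilon\to0$, the bounds match up to logarithms in the numbers of states, actions and objectives, in the horizon, and in the preference. We attain them with a preference-free algorithm, and the lower bounds hold even when the rewards and the preference are known. Finally, we study smooth Tchebycheff scalarization. Although its exact minimizers are Pareto optimal, it does not remove the $\varepsilon^{-4}$ cost unless the smoothing parameter is within a logarithmic factor of the full range of the scalarization.

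## 1 Introduction

In MORL, an agent faces several reward functions that may conflict, and a preference vector selects the desired trade-off. Qiu et al. (2024) compare scalarization methods by three properties: whether their optimizers cover the Pareto front, whether the preference controls the optimizer, and whether the method *discriminates* Pareto optimal policies from weakly Pareto optimal ones. They show that Tchebycheff scalarization has the first two properties and that its smooth version also has the third. They then minimize both to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ episodes.

Discrimination, however, is a property of exact minimizers, while a learner only finds approximate ones. An approximate minimizer can give away a constant amount of one objective and receive nothing for it. Moreover, the Pareto front is a discontinuous function of the model, so an accurate model need not give an accurate front. This leads to the following question:

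<p align="center"><i>How many episodes does it take to get close to the Pareto front itself, at the place that the preference asks for?</i></p>

There are two difficulties. First, whether a policy is dominated can depend on differences much smaller than the target accuracy, so the learner has to select a point whose closeness to the front survives estimation error. Second, the preference limits where the learner may look for such a point. How severe this limit is turns out to depend on the number of objectives.

**Contribution.** Our results are as follows, with leading terms collected in Table 1.

- We give a preference-free algorithm whose output has Tchebycheff error at most $\varepsilon$ and lies within $\eta$ of the Pareto front (Theorem 4.2). Its analysis shows that the relevant quantity is the *second smallest* entry of a supporting weight vector.
- We prove matching lower bounds for every $m\ge2$ and every preference (Theorem 5.1). Closeness to the front comes at no extra cost for two objectives. For four or more, the two accuracies multiply. Three objectives form an intermediate case, governed by the median entry of the preference.
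- Even with no preference to respect, reaching the front costs a factor $m^2$ more than single-objective RL.
- We extend both bounds to smooth Tchebycheff scalarization with four or more objectives and uniform preference (Theorem 6.1).

| Objectives | Fixed positive preference | All preferences at once | No preference |
|---|---|---|---|
| $m=2$ | $H^3SA/\varepsilon^2$ | $H^3SA/\varepsilon^2$ | $H^3SA/\varepsilon^2$ |
| $m=3$ | $H^4SA/\varepsilon^3$ | $H^5SA/\varepsilon^4$ | $H^3SA/\varepsilon^2$ |
| $m\ge4$ | $m^2H^5SA/\varepsilon^4$ | $m^2H^5SA/\varepsilon^4$ | $m^2H^3SA/\varepsilon^2$ |

*Table 1: Minimax number of episodes, up to logarithms, for $\eta=\varepsilon\to0$, with $S$ states, $A$ actions and horizon $H$. For $m=3$, the constant for a fixed preference depends on that preference.*

**Related Work.** Finite-sample guarantees for preference-driven MORL bound a scalarized error. This is so for linear scalarization (Wu et al., 2021; Wang, 2026), for finite lists of rewards (Chen and Zhang, 2026), and for Tchebycheff scalarization and its smooth version (Qiu et al., 2024; Li et al., 2026). Pareto set identification in bandits tolerates arms with a small Pareto suboptimality gap (Auer et al., 2016), and such arms can also be far from the front.

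The closest work in spirit is that of Súkeník and Lampert (2022). They show by example that an empirically Pareto optimal hypothesis can be far from the true front, and they exclude this under an extra geometric assumption. Wegel et al. (2025) estimate Pareto sets under curvature assumptions. We make no assumption on the front and consider all learners. To our knowledge, the sample complexity of this problem has not been determined before, even for bandits.

Our planning stage combines augmented Tchebycheff scalarization (Steuer and Choo, 1983) with the constraint method (Haimes et al., 1971). The bounded trade-offs that it enforces are those of proper efficiency (Geoffrion, 1968). Our exploration stage is assembled from known ideas: the $1/N$ bonuses of Ménard et al. (2021), a coverage bound of the kind used by Ridel and Cohen (2026), and the chaining argument with a one-sided variance bound that Wang (2026) gives for discounted MDPs with a simulator. We prove the episodic version that we need, but we do not claim these techniques. The last part of our hard instance follows Domingues et al. (2021).

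**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. Vector inequalities are entrywise. Distances between value vectors, including Hausdorff distances, are in $\ell_\infty$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. The notation $\tilde O$ also hides logarithms of $m,S,A,H,1/\eta,1/\delta$.

## 2 Problem Formulation

**Multi-Objective Markov Decision Process.** There are $S$ states, $A$ actions, a horizon $H$, a fixed initial state $s_1$, and $m\ge2$ objectives. Taking action $a$ in state $s$ at step $h$ yields a random reward vector in $[0,1]^m$ with mean $(r_{i,h}(s,a))_{i\in[m]}$, and a next state drawn from $\mathbb P_h(\cdot|s,a)$. Rewards and transitions are unknown. A learner plays a fixed number of episodes and then outputs a policy.

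**Value Function.** As in the algorithms of Qiu et al. (2024), policies may be stochastic and may be mixtures. Let $\mathbf V^\pi\in[0,H]^m$ be the vector of expected returns of $\pi$. The set $\mathbb V$ of all such vectors is a convex polytope, and history-dependent policies do not enlarge it. The *Pareto front* $\mathbb F$ consists of those $x\in\mathbb V$ for which no other $y\in\mathbb V$ satisfies $y\ge x$.

**Scalarization.** Let $V_i^*=\max_\pi V_i^\pi$, and define the gaps $g_i(x)=V_i^*-x_i$. For a preference $\lambda\in\Delta_m$, a small regularizer $\iota\ge0$ and a smoothing parameter $\mu>0$, set

$$\mathrm{TCH}_\lambda(\pi)=\max_i\lambda_i\big(g_i(\mathbf V^\pi)+\iota\big),\qquad \mathrm{STCH}^\mu_\lambda(\pi)=\mu\log\sum_i e^{\lambda_i(g_i(\mathbf V^\pi)+\iota)/\mu}.$$

The smooth version is due to Lin et al. (2024). We put $\bar\lambda=\lambda/\|\lambda\|_\infty$ and number the objectives so that $1=\bar\lambda_1\ge\bar\lambda_2\ge\dots\ge\bar\lambda_m$.

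## 3 Learning Goal of Multi-Objective RL

The usual error measures do not detect distance from the front.

**Example 3.1.** Consider a bandit with four arms, whose rewards are $(1,0,z)$ and $(0,1,z)$ for $z\in\{0,1/4\}$, and let $\lambda$ be uniform. Mix the two arms with $z=0$ equally. This policy has zero Tchebycheff error, and it is weakly Pareto optimal, so its Pareto suboptimality gap is zero. Its smooth Tchebycheff error is at most $\mu e^{-1/(12\mu)}$. Yet it lies at distance $1/4$ from $\mathbb F$.

We therefore ask for closeness explicitly.

**Definition 3.2.** A policy $\pi$ is *$(\varepsilon,\eta)$-Pareto for $\lambda$* if

$$\mathrm{TCH}_\lambda(\pi)-\min_{\pi'}\mathrm{TCH}_\lambda(\pi')\le\|\lambda\|_\infty\,\varepsilon\qquad\text{and}\qquad \mathrm{dist}(\mathbf V^\pi,\mathbb F)\le\eta .$$

The factor $\|\lambda\|_\infty$ puts $\varepsilon$ in the units of the values: losing $\varepsilon$ in every objective relative to a minimizer is allowed. We assume $\iota\le\varepsilon/4$ throughout. Then the Tchebycheff error, divided by $\|\lambda\|_\infty$, differs by at most $\varepsilon/4$ from the error in

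$$f(x):=\max_i\bar\lambda_i\,g_i(x).$$

The next example shows where the statistical difficulty comes from.

**Example 3.3.** Fix small $\sigma,\beta>0$ and a hidden index $i\in\{1,2\}$. A bandit has four arms $(\tau,j)\in\{0,1\}\times\{1,2\}$ with Bernoulli rewards of means

$$\tfrac14\big(2-\sigma\tau+2\sigma\beta\,\mathbb 1_{j=i},\ \ \tau+\beta\,\mathbb 1_{j=1},\ \ \tau+\beta\,\mathbb 1_{j=2}\big).$$

Raising $\tau$ buys the last two objectives at price $\sigma$. A policy that sometimes plays the wrong $j$ and has $\mathbb E\tau<1$ is dominated: it can shift mass to $j=i$ and spend half of the gain on repairing its loss. So, away from $\tau=1$, the front is one of two parallel segments at distance of order $\beta$. Deciding which one takes order $(\sigma\beta)^{-2}$ pulls.

The learner can avoid this decision by moving to $\tau=1$, unless the preference forbids it. The sample complexity is set by the smallest price $\sigma$ at which the preference can still do so. Up to constants and the dependence on $m$, this price is

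$$\rho=\rho(\lambda,\varepsilon):=\begin{cases}1,& m=2,\\[2pt] \sqrt{\dfrac{\varepsilon}{H}\Big(\bar\lambda_2+\dfrac{\varepsilon}{H}\Big)},& m=3,\\[8pt] \dfrac{\varepsilon}{mH},& m\ge4.\end{cases}$$

## 4 Reaching the Pareto Front via Tchebycheff Scalarization

**Algorithm.** The exploration stage does not use $\lambda$. It returns an estimate $\hat{\mathbb V}$ of $\mathbb V$ and a policy for each point of $\hat{\mathbb V}$.

Write $\xi=(h,s,a)$. Let $N(\xi)$ be the number of visits to $\xi$, and let $\hat P_\xi$ and $\hat r(\xi)$ be the empirical transition and reward (uniform and zero if $N(\xi)=0$). For large absolute constants $C_0$ and $C_1$, define

$$\ell=\log\frac{4mSAHT}{\delta},\qquad n_0=C_0H^2S\ell,\qquad b(\xi)=\min\Big\{H,\frac{n_0}{N(\xi)}\Big\},$$

$$\gamma=C_1\Big(\ell^{5/2}\sqrt{H^3SA/T}+\ell^5H^4S^2A/T\Big).$$

> **Algorithm 1: Preference-Free Exploration Stage**
>
> 1. In each of $T$ episodes, compute $U_{H+1}=0$, $U_h(s,a)=\min\{H,\,3b(\xi)+(1+\frac1H)\hat P_\xi U_{h+1}\}$ and $U_h(s)=\max_aU_h(s,a)$ from the current data. Play the greedy policy.
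> 2. Let $\hat{\mathbb V}$ be the value polytope of the final empirical model. For each $v$ in a $1/(HT)$-net of the unit $\ell_1$ sphere, of size at most $(3HT)^m$, let $\nu_v$ be a deterministic policy that is optimal for $\langle v,\hat r\rangle$ in this model.
> 3. Repeat Step 1 from scratch. Evaluate the value vector of every $\nu_v$ in the new empirical model.
> 4. For $x\in\hat{\mathbb V}$, let $\pi_x$ be the mixture of the $\nu_v$ whose value, as estimated in Step 3, is closest to $x$.

The planning stage first moves to a point with bounded trade-offs. It then treats the least weighted objective separately.

> **Algorithm 2: Planning Stage**
>
> 1. Let $\hat g_i(x)=\max_{y\in\hat{\mathbb V}}y_i-x_i$, $\ \hat f(x)=\max_i\bar\lambda_i\hat g_i(x)$, and $\phi=\min_{\hat{\mathbb V}}\hat f$.
> 2. Set $d_i=\frac{\varepsilon}{8m}\big(\frac1H+\frac{\bar\lambda_i}{\phi+\varepsilon}\big)$. Find a saddle point $(x^0,u)$ of $\min_{x\in\hat{\mathbb V}}\max_{u\in\Delta_m}\langle u\odot\bar\lambda+d,\ \hat g(x)\rangle$, and put $w=u\odot\bar\lambda+d$.
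> 3. Let $i_0\in\arg\min_iw_i$. Let $x$ maximize $x_{i_0}$ over $\hat{\mathbb V}$ subject to $x_i\ge x^0_i-2\gamma$ for all $i\ne i_0$.
> 4. Return $\pi_x$.

All planning steps are linear programs. The total running time is polynomial for fixed $m$.

**Theoretical Result.** We first state what exploration provides.

**Proposition 4.1.** With probability at least $1-\delta$, the Hausdorff distance between $\hat{\mathbb V}$ and $\mathbb V$ is at most $\gamma$, and $\|\mathbf V^{\pi_x}-x\|_\infty\le Cm\gamma$ for all $x\in\hat{\mathbb V}$.

**Theorem 4.2 (Upper Bound).** Let $0<\eta\le\varepsilon\le H$. On the event of Proposition 4.1, Algorithm 2 returns an $(\varepsilon,\eta)$-Pareto policy for every $\lambda$ with $\gamma\le c\,\rho(\lambda,\varepsilon)\,\eta$. Hence

$$\tilde O\left(\frac{H^3SA}{\rho^2\eta^2}+\frac{H^4S^2A}{\rho\,\eta}\right)$$

episodes suffice.

The first term dominates once $\rho\eta\le1/(SH)$. One exploration serves all preferences if $T$ is chosen for the smallest value of $\rho$. Taking $\varepsilon=H$ gives the leading term $\tilde O(m^2H^3SA/\eta^2)$ for reaching the front with no preference.

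## 5 Minimax Lower Bounds

**Theorem 5.1 (Lower Bound).** Let $m\ge2$, $A\ge2$, $S\ge2m^2$, $H\ge C(m+\log S)$ and $0<\eta\le1/8$. Consider a learner that plays $T$ episodes and succeeds with probability at least $9/10$ on every instance of this size.

**(a)** If success means $\mathrm{dist}(\mathbf V^\pi,\mathbb F)\le\eta$, then $T\ge c\,m^2H^3SA/\eta^2$.

**(b)** Fix any $\lambda\in\Delta_m$ and $0<\varepsilon\le cH$, with $\eta\le\varepsilon$ if $m=3$. If success means being $(\varepsilon,\eta)$-Pareto for $\lambda$, then

$$T\ge c\,\frac{H^3SA}{\rho(\lambda,\varepsilon)^2\,\eta^2}.$$

Both parts hold even if the rewards are deterministic and known.

Theorems 4.2 and 5.1 together give Table 1.

**Remark 5.2 (What $\varepsilon^{-2}$ episodes can guarantee).** Fix $S$, $A$, $H$ and $m\ge4$. By part (b), a learner that attains Tchebycheff error $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ episodes cannot guarantee a distance to the front smaller than $1/\mathrm{polylog}(1/\varepsilon)$. So no sharper analysis of the algorithms of Qiu et al. (2024) can show a polynomially decaying distance at their sample size.

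**Remark 5.3 (Pareto Suboptimality Gap).** A policy that is $\eta$-optimal for a single objective has Pareto suboptimality gap at most $\eta$. Making that gap small therefore costs no more than single-objective RL. Part (a) separates this task from approaching the front by a factor $m^2$.

## 6 Extension to Smooth Tchebycheff Scalarization

For positive preferences, exact minimizers of $\mathrm{STCH}^\mu_\lambda$ are Pareto optimal (Lin et al., 2024; Qiu et al., 2024). One might hope that smoothing also makes the front cheaper to reach. Let $m\ge4$, let $\lambda$ be uniform, and replace $\mathrm{TCH}_\lambda$ by $\mathrm{STCH}^\mu_\lambda$ in Definition 3.2. Put

$$\bar\mu=m\mu,\qquad \varepsilon_+=\varepsilon+He^{-H/\bar\mu},\qquad \varepsilon_-=\varepsilon+m\bar\mu\,e^{-H/(16\bar\mu)}.$$

**Theorem 6.1.** For $0<\eta\le\varepsilon\le H$, the bound of Theorem 4.2 is achievable with $\rho=\varepsilon_+/(mH)$. Conversely, under the conditions on $S,A,H,\eta$ in Theorem 5.1, if $\varepsilon_-\le cH$, then every learner that succeeds with probability at least $9/10$ needs

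$$T\ge c\,\frac{m^2H^5SA}{\varepsilon_-^2\,\eta^2}.$$

If $\mu\le H/(16m\log(mH/\varepsilon))$, then $\varepsilon_+,\varepsilon_-\le2\varepsilon$, and the complexity is that of the unsmoothed problem. The whole range of $\mathrm{TCH}_\lambda$ here has length at most $H/m$. Smoothing can thus help only when $\mu$ is within a logarithmic factor of that length. For fixed $m$ and $H$, and small fixed $\mu$, the rate returns to $\varepsilon^{-2}$ as $\eta=\varepsilon\to0$, but with a constant of order $e^{\Theta(H/\bar\mu)}$.

## 7 Theoretical Analysis

### 7.1 Proof Sketch of Theorem 4.2

Suppose $x^0$ maximizes $\langle w,\cdot\rangle$ over $\hat{\mathbb V}$ with $w\in\Delta_m$. A true Pareto point that nearly dominates $x^0$ can exceed it by only $O(\gamma/w_i)$ in objective $i$. Step 3 of Algorithm 2 removes the need for this estimate in one objective, by an intermediate value argument. The distance to the front is therefore $O(\gamma)$ divided by the second smallest entry of $w$.

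For $m=2$, that entry is at least $1/2$. For $m\ge4$, augmentation makes it at least of order $\varepsilon/(mH)$. For $m=3$ and a balanced preference, two effects compete. If the Tchebycheff optimum $\phi$ is small, all gaps are small, and we can afford an augmentation of size $\varepsilon/(\phi+\varepsilon)$. If $\phi$ is large, two objectives are in real conflict, and both have weight at least of order $\phi/H$. The worst case is $\phi\approx\sqrt{\varepsilon H}$, which gives $\rho\approx\sqrt{\varepsilon/H}$.

### 7.2 Proof Sketch of Theorem 5.1

We embed Example 3.3 in an MDP, with $n$ objectives in place of its last two. The agent raises half of these objectives by $\beta\approx\eta$, and a hidden arm pays a bonus only if a particular one is raised. Raising it lowers each of the others by only $O(\beta/n)$, so a bonus of order $\sigma\beta/n$ already decides the location of the front. For $m\ge4$, two further objectives are put in conflict, which lets every preference forbid $\tau=1$ at price $\sigma\approx\varepsilon/H$.

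## 8 Conclusion

We determined, up to logarithms and for small accuracy, the number of episodes needed to approach the Pareto front at a prescribed preference. The exponent is 2, 3 or 4 for two, three, or at least four objectives, and moderate smoothing does not change it in the last case. Our bounds are worst-case and concern stochastic policies. Instance-dependent rates, deterministic policy classes, and the necessity of the lower-order term in Theorem 4.2 remain open.

# Appendix

## A Proofs for Section 4

### A.1 Lemmas for Theorem 4.2

**Lemma A.1 (One objective needs no weight).** Let the polytopes $\hat{\mathbb V}$ and $\mathbb V$ be at Hausdorff distance at most $\gamma$. Let $x^0$ maximize $\langle w,\cdot\rangle$ over $\hat{\mathbb V}$ for some $w\in\Delta_m$, and let $w_{(2)}>0$ be the second smallest entry of $w$. Then the point $x$ in Step 3 of Algorithm 2 satisfies

$$x\ge x^0-2\gamma\mathbf 1\qquad\text{and}\qquad \mathrm{dist}(x,\mathbb F)\le4\gamma/w_{(2)}.$$

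*Proof.* The point $x^0$ is feasible in Step 3, so $x_{i_0}\ge x^0_{i_0}$. This gives the first claim.

For $\alpha\in[\gamma,3\gamma]$, define

$$\psi(\alpha)=\max\{y_{i_0}:\ y\in\mathbb V,\ y_i\ge x^0_i-\alpha\ \text{ for all } i\ne i_0\}.$$

This linear program is feasible because $\mathbb V$ has a point within $\gamma$ of $x^0$. Hence $\psi$ is continuous and nondecreasing.

A maximizer for $\alpha=\gamma$ is within $\gamma$ of a point of $\hat{\mathbb V}$, and that point is feasible in Step 3. Thus $\psi(\gamma)\le x_{i_0}+\gamma$. A point of $\mathbb V$ within $\gamma$ of $x$ is feasible for $\alpha=3\gamma$. Thus $\psi(3\gamma)\ge x_{i_0}-\gamma$. By continuity, some $\alpha$ has $|\psi(\alpha)-x_{i_0}|\le\gamma$.

Take a maximizer for this $\alpha$, and let $y\in\mathbb F$ be at least as large in every entry. Then $y$ is also a maximizer. Consequently $|y_{i_0}-x_{i_0}|\le\gamma$ and $y\ge x^0-3\gamma\mathbf 1$.

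For both $v=x$ and $v=y$, we have $\langle w,v\rangle\le\langle w,x^0\rangle+\gamma$. So the vector $v-x^0+3\gamma\mathbf 1$ is nonnegative and has inner product at most $4\gamma$ with $w$. For $i\ne i_0$, its $i$-th entry therefore lies in $[0,4\gamma/w_i]$. It follows that $|x_i-y_i|\le4\gamma/w_{(2)}$ for these $i$. ∎

**Lemma A.2 (Supporting weights).** In Step 2 of Algorithm 2, the point $x^0$ maximizes $\langle w,\cdot\rangle$ over $\hat{\mathbb V}$ and satisfies $\hat f(x^0)\le\phi+\varepsilon/4$. The second smallest entry of $w/\|w\|_1$ is at least $\rho/60$.

*Proof.* The saddle point property shows that $x^0$ maximizes $\langle w,\cdot\rangle$, that it minimizes $\hat f+\langle d,\hat g\rangle$, and that

$$\langle w,\hat g(x^0)\rangle=\hat f(x^0)+\langle d,\hat g(x^0)\rangle\ge\phi. \tag{1}$$

At a minimizer of $\hat f$, we have $\hat g_i\le H$ and $\bar\lambda_i\hat g_i\le\phi$, so $\langle d,\hat g\rangle\le\varepsilon/4$. Hence $\hat f(x^0)\le\phi+\varepsilon/4$. Also, $\|w\|_1\le1+\|d\|_1\le5/4$.

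For $m=2$, the last claim is immediate. For $m\ge4$, it follows from $w_i\ge d_i\ge\rho/8$.

Let $m=3$, and let $\omega$ be the median entry of $w$. Then $\omega\ge\min\{w_1,w_2\}\ge d_2$. Let $y\in\hat{\mathbb V}$ maximize the objective with the largest weight, so that its gap in this objective is zero. By (1),

$$\phi\le\langle w,\hat g(x^0)\rangle\le\langle w,\hat g(y)\rangle\le2\omega H .$$

Adding the two lower bounds on $\omega$ gives

$$2\omega\ge\frac{X+X'}{24},\qquad\text{where}\quad X=\frac{\phi+\varepsilon}{H},\quad X'=\frac{\varepsilon\bar\lambda_2}{\phi+\varepsilon}.$$

Since $(X+X')^2\ge X^2+XX'\ge\rho^2$, we obtain $\omega\ge\rho/48$. Dividing by $\|w\|_1\le5/4$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2

Let $\pi=\pi_x$ be the output and put $\zeta=Cm\gamma$. Proposition 4.1 and Lemmas A.1 and A.2 give

$$\mathrm{dist}(\mathbf V^\pi,\mathbb F)\le\zeta+240\gamma/\rho,\qquad \mathbf V^\pi\ge x^0-(2\gamma+\zeta)\mathbf 1 .$$

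The functions $f$ and $\hat f$ are nonincreasing and 1-Lipschitz, and $|f-\hat f|\le\gamma$. Therefore $\phi\le\min_{\mathbb V}f+2\gamma$, and

$$f(\mathbf V^\pi)\le\hat f(x^0)+3\gamma+\zeta\le\min_{\mathbb V}f+\varepsilon/4+5\gamma+\zeta .$$

In all three cases, $m\rho\le5$. So $\gamma\le c\rho\eta$ with $c$ small implies $\zeta+240\gamma/\rho\le\eta$ and $5\gamma+\zeta\le\varepsilon/2$. The regularizer $\iota$ adds at most $\varepsilon/4$ to the error. Solving $\gamma\le c\rho\eta$ for $T$ gives the stated number of episodes. ∎

### A.3 Lemmas for Proposition 4.1

Write $P_\xi$ and $\mathrm{Var}_\xi$ for the expectation and variance over the true next state, and $\xi_h=(h,s_h,a_h)$. Expectations $\mathbb E_\pi$ are in the true model, with the collected data held fixed.

Attach to each $\xi$ an i.i.d. sequence of samples, revealed one per visit. A union bound over prefixes lets us apply concentration inequalities at the random counts $N(\xi)$. We use at most ten such events, each with failure probability at most $\delta/10$, and work on their intersection.

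Bernstein's inequality gives $|\hat r_i-r_i|\lesssim\sqrt{\ell/N}$ and $|\hat P_\xi(s')-P_\xi(s')|\lesssim\sqrt{P_\xi(s')\ell/N}+\ell/N$ at all times with $N=N(\xi)\ge1$. By Cauchy–Schwarz, every function $G$ on the states satisfies

$$|(\hat P_\xi-P_\xi)G|\lesssim\sqrt{S\ell\,\mathrm{Var}_\xi(G)/N}+S\ell\|G\|_\infty/N. \tag{2}$$

If $0\le G\le H$, then $\mathrm{Var}_\xi(G)\le HP_\xi G$. For $C_0$ large, this yields

$$|(\hat P_\xi-P_\xi)G|\le\frac{P_\xi G}{8H}+b(\xi), \tag{3}$$

which also holds trivially when $b(\xi)=H$.

Put $q(\xi)=1/(N(\xi)+n_0)$. Then $n_0q\le\min\{1,b\}$ and $b\le2Hn_0q$.

**Lemma A.3 (Coverage).** After Step 1 of Algorithm 1, $\ \kappa:=\max_\pi\mathbb E_\pi\sum_hq(\xi_h)\lesssim SAH\ell/T$.

*Proof.* Fix an episode, and let $W$ be the true optimal value function for the current reward $n_0q$. It takes values in $[0,H]$. By (3),

$$n_0q+P_\xi W_{h+1}\le3b+(1+\tfrac1H)\hat P_\xi W_{h+1},$$

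so $W\le U$ by backward induction. Applying (3) in the other direction gives

$$U_h(s,a)\le5b+(1+\tfrac1H)^2P_\xi U_{h+1}.$$

Hence $U_1(s_1)\lesssim\mathbb E_{\pi^t}\sum_hb(\xi_h)$, where $\pi^t$ is the policy played in this episode.

The bonuses actually collected in all $T$ episodes sum to at most $SAH(H+n_0(1+\log T))$. Each episode contributes at most $H^2$. By the multiplicative Chernoff bound for adapted sequences, the sum of the conditional expectations is at most twice the realized sum plus $CH^2\ell$. Finally, $q$ only decreases over time, so $W_1(s_1)\ge n_0\kappa$ in every episode. Therefore $Tn_0\kappa\lesssim SAHn_0\ell$. ∎

In the next two lemmas, $r$ is a scalar reward with values in $[0,1]$ and $\pi$ is a Markov policy.

**Lemma A.4 (Evaluation error).** Let $\hat V^\pi$ be the value of $\pi$ under $\hat P$ and an estimate $\hat r\in[0,1]$. Let $\bar V$ be either $V^\pi$ or the optimal value function $V^*$ for $r$. Put $Y=\bar V_1(s_1)-V_1^\pi(s_1)$ and $\mathrm{err}(\xi)=(\hat r-r)(\xi)+(\hat P_\xi-P_\xi)\bar V_{h+1}$. Then

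$$|\hat V^\pi_1(s_1)-V^\pi_1(s_1)|\le2\,\mathbb E_\pi\sum_h\big(|\mathrm{err}|+2b\big)(\xi_h)+Y/4 .$$

*Proof.* The action values satisfy

$$(\hat Q^\pi-Q^\pi)(\xi)=\mathrm{err}(\xi)+\hat P_\xi(\hat V^\pi-V^\pi)_{h+1}-(\hat P_\xi-P_\xi)(\bar V-V^\pi)_{h+1}.$$

Let $X_h=|\hat V_h^\pi-V_h^\pi|$. Applying (3) to $X_{h+1}$ and to $(\bar V-V^\pi)_{h+1}$, the absolute value of the right side is at most

$$|\mathrm{err}|+2b+\Big(1+\frac1{8H}\Big)P_\xi X_{h+1}+\frac{P_\xi(\bar V-V^\pi)_{h+1}}{8H}.$$

Unroll this recursion. Use $\mathbb E_\pi(\bar V-V^\pi)_h(s_h)\le Y$ and $(1+\frac1{8H})^H\le2$. ∎

The next lemma is an episodic form of the one-sided variance bound of Wang (2026). Write $V^*[r]$ for the optimal value function of $r$.

**Lemma A.5 (Variance of value differences).** Let $\|r-r'\|_\infty\le\alpha$, let $D=V^*[r]-V^*[r']$, and let $Y$ be the suboptimality of $\pi$ for $r$. Then

$$\mathbb E_\pi\sum_h\mathrm{Var}_{\xi_h}(D_{h+1})\le5H^2\alpha^2+4H\alpha Y .$$

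*Proof.* The function $G=D+H\alpha$ takes values in $[0,2H\alpha]$. Let $\mathrm{gap}(\xi)=V_h^*[r](s)-Q_h^*[r](s,a)$, so that $\mathbb E_\pi\sum_h\mathrm{gap}(\xi_h)=Y$. The corresponding gap for $r'$ is nonnegative, so

$$G_h(s)-P_\xi G_{h+1}\le\alpha+\mathrm{gap}(\xi).$$

By telescoping, the sum of variances equals

$$\mathbb E_\pi\big[G_{H+1}^2-G_1^2\big]+\mathbb E_\pi\sum_h\big[G_h(s_h)^2-(P_{\xi_h}G_{h+1})^2\big]\le H^2\alpha^2+4H\alpha(H\alpha+Y).\qquad∎$$

### A.4 Proof of Proposition 4.1

**Part 1) Chaining.** Append the objectives $1-r_i$, estimated by $1-\hat r_i$. Let $\mathcal R$ be the convex hull of the resulting $2m$ mean reward functions.

Put $J=\lceil\log_4S\rceil$. For $0\le j\le J$, let $\mathcal N_j$ be the set of averages of $\lceil4^j\ell\rceil$ of these $2m$ functions, with repetition allowed. Then $\log|\mathcal N_j|\le2\cdot4^j\ell^2$. Given $r\in\mathcal R$, sample the functions according to the weights of $r$. By Hoeffding's inequality, their average is uniformly within $2^{-j}$ of $r$, except with probability $2SAHe^{-2\ell}<1$. So some $r^j\in\mathcal N_j$ has $\|r^j-r\|_\infty\le2^{-j}$.

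Set $r^{-1}=0$, $r^{J+1}=r$ and $D^j=V^*[r^j]-V^*[r^{j-1}]$. Then $V^*[r]=\sum_{j=0}^{J+1}D^j$ and $\|D^j\|_\infty\le3H2^{-j}$. Simultaneously for all $r\in\mathcal R$,

$$|(\hat P_\xi-P_\xi)D^j_{h+1}|\lesssim2^j\ell\sqrt{\mathrm{Var}_\xi(D^j_{h+1})/N}+2^jH\ell^2/N .$$

For $j\le J$, this follows from Bernstein's inequality and a union bound over the pairs $(r^j,r^{j-1})$. For $j=J+1$, it follows from (2).

Take $\bar V=V^*[r]$ in Lemma A.4. If $N\ge n_0$, then $1/N\le2q$. Otherwise, $|\mathrm{err}|\le2H\le4Hn_0q$. Since $2^{J+1}\le4\sqrt S$, in both cases

$$|\mathrm{err}|+2b\lesssim\sqrt{\ell q}+\ell\sum_{j=0}^{J+1}2^j\sqrt{q\,\mathrm{Var}_\xi(D^j_{h+1})}+H\ell n_0q .$$

Lemma A.5, applied with $r'=r^j$ and with $r'=r^{j-1}$, gives

$$\mathbb E_\pi\sum_h\mathrm{Var}_{\xi_h}(D^j_{h+1})\lesssim H^24^{-j}+H2^{-j}Y .$$

By Cauchy–Schwarz and $J\lesssim\ell$,

$$\mathbb E_\pi\sum_h(|\mathrm{err}|+2b)\lesssim\ell^2H\sqrt\kappa+\ell^2\sqrt{\kappa H\sqrt S\,Y}+H\ell n_0\kappa .$$

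Apply the AM–GM inequality to the middle term, and insert Lemmas A.3 and A.4. For all $r\in\mathcal R$ and all Markov $\pi$, we obtain

$$|\hat V^\pi_1(s_1)-V^\pi_1(s_1)|\le\gamma+Y/2. \tag{4}$$

**Part 2) Hausdorff distance.** Apply (4) to a true optimal policy and to an empirically optimal policy. This shows that the true and empirical optimal values differ by at most $\gamma$, and that the empirically optimal policy has $Y\le4\gamma$.

For $\|v\|_1=1$, the reward $\sum_iv_ir_i$ differs by a constant from an element of $\mathcal R$. So the support functions of $\mathbb V$ and $\hat{\mathbb V}$ differ by at most $\gamma$ on the unit $\ell_1$ sphere. This is the Hausdorff bound.

**Part 3) Realizing a point.** Each $\nu_v$ is $4\gamma$-optimal in direction $v$, and the net has resolution $1/(HT)$. Comparing support functions, the convex hull of the vectors $\mathbf V^{\nu_v}$ is within $4\gamma+2/T\le6\gamma$ of $\mathbb V$. It is therefore within $7\gamma$ of $\hat{\mathbb V}$.

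Condition on the first run. The policies $\nu_v$ are then fixed, and there are at most $e^{m\ell}$ of them. In the second run, apply Lemma A.4 to each $\nu_v$ and each objective, with $\bar V=V^{\nu_v}$. Bernstein's inequality and a union bound give

$$|\mathrm{err}|+2b\lesssim\sqrt{m\ell q\,\big(1+\mathrm{Var}_\xi(\bar V_{h+1})\big)}+mHn_0q .$$

By the law of total variance, these variances sum to at most $H^2$ in expectation. By Lemma A.3, every evaluation error is thus at most

$$C\big(H\sqrt{m\ell\kappa}+mHn_0\kappa\big)\lesssim m\gamma .$$

The same bound holds for every mixture. The mixture chosen in Step 4 therefore has true value within $Cm\gamma$ of $x$. ∎

## B Proofs for Section 5

### B.1 The Hard Instances

We use three variants of one construction. Let $L=\lfloor H/16\rfloor$, $\beta=8\eta$ and $k=\lfloor n/2\rfloor$, with the remaining parameters as follows. The last $n$ objectives are called *secondary* and are indexed by $l\in[n]$.

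| Case | Used for | $n$ | Price $\sigma$ | Bonus $\Delta$ |
|---|---|---|---|---|
| I | (a), and (b) for $m=2$ | $m$ | none | $3\beta/k$ |
| II | (b) for $m=3$ | $2$ | $6\sqrt{\frac\varepsilon L(\bar\lambda_2+\frac\varepsilon L)}$ | $3\sigma\beta/k$ |
| III | (b) for $m\ge4$ | $m-2$ | $8\varepsilon/L$ | $3\sigma\beta/k$ |

The assumptions give $\sigma<1$, $\beta\le1$ and $\Delta\le3\le L/4$. An episode has five consecutive phases. All rewards not mentioned are zero.

1. For $8L$ steps, the agent picks a bit. In Case III only, bit 0 pays $\bar\lambda_2$ to objective 1 and bit 1 pays 1 to objective 2.
2. For $L$ steps, the agent picks a bit. In Cases II and III, bit 0 pays $\sigma$ to objective 1 and bit 1 pays 1 to every secondary objective.
3. In at most $2m$ steps, the agent picks a group $j\in[n]$ and then, bit by bit, a vector in $\{0,1\}^n$ with exactly $k$ ones, one of them in position $j$. A one in position $l$ pays $\beta$ to secondary objective $l$. The state stores $j$ and the number of ones so far, and choices that would make the constraints infeasible are overridden.
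4. A binary tree leads to any of the $\lfloor(S-2)/n\rfloor$ leaves of group $j$. At a leaf, for $L$ steps, the agent may wait or pull one of $A-1$ arms. A pull moves it to an absorbing state, *win* or *lose*. An agent that never pulls is sent to one of these states by a fair coin.
5. For $L$ steps, *win* pays 1 to objective 1 in Cases II and III, and to every objective in Case I.

States are reused across steps, so $S\ge2m^2$ suffices. The phases take at most $11L+2m+\log_2S+2\le H$ steps.

An *arm* is a triple of a leaf, a step and a pulling action. There are $M\gtrsim SAH$ arms, equally many in each group. In the null instance, every arm wins with probability $1/2$. In instance $o$, the single arm $o$ wins with probability $1/2+\Delta/L$ instead. Let $i=i(o)$ be the group of $o$.

For a policy, let $\theta$ and $\tau$ be the expected fractions of ones in Phases 1 and 2. Let $z$ be the expectation of the vector chosen in Phase 3, and let $p$ be the probability of pulling $o$. The quantities $\theta,\tau,z$ do not depend on the instance. In instance $o$, the attainable parameters are exactly

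$$\theta,\tau\in[0,1],\qquad z\in Z:=\Big\{z\in[0,1]^n:\sum_lz_l=k\Big\},\qquad 0\le p\le z_i .$$

Indeed, pulling $o$ requires a one in position $i$. Conversely, $Z$ is the convex hull of its $0/1$ points, and whenever the sampled point has a one in position $i$, the agent is free to pull $o$ or not.

In Case I, the value vector is $\beta z+\Delta p\,\mathbf 1$ up to an additive constant. In Cases II and III, the gaps are:

| | Objective 1 | Objective 2 | Secondary objective $l$ |
|---|---|---|---|
| II | $\sigma L\tau+\Delta(1-p)$ | (secondary) | $L(1-\tau)+\beta(1-z_l)$ |
| III | $8L\bar\lambda_2\theta+\sigma L\tau+\Delta(1-p)$ | $8L(1-\theta)$ | $L(1-\tau)+\beta(1-z_l)$ |

### B.2 Lemmas for Theorem 5.1

**Lemma B.1 (Location of the front).** In instance $o$, suppose that parameters $(\theta,\tau,z,p)$ give a point of $\mathbb F$. In Cases II and III, suppose also that $\tau<1$. Then $z_i=1$.

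*Proof.* Suppose $z_i<1$. For small $\alpha>0$, increase $z_i$ and $p$ by $\alpha$, and multiply every other $z_l$ by $1-\alpha/(k-z_i)$. The new parameters are attainable. Each $z_l$ falls by at most $2\alpha/k$. For $k=1$, this is because $z_l\le1-z_i$. For $k\ge2$, it is because $k-z_i\ge k/2$.

In Case I, every objective gains at least $\Delta\alpha-2\beta\alpha/k>0$.

In Cases II and III, also increase $\tau$ by $2\beta\alpha/(kL)$, which is possible since $\tau<1$. Objective 1 then gains $\Delta\alpha-2\sigma\beta\alpha/k>0$, and no other objective decreases.

In every case, the original point is dominated. ∎

**Lemma B.2 (The preference keeps $\tau$ below 1).** In Cases II and III, every $(\varepsilon,\eta)$-Pareto policy for $\lambda$ in instance $o$ has $L(1-\tau)>\eta$.

*Proof.* Such a policy satisfies $f(\mathbf V^\pi)\le\min_{\mathbb V}f+2\varepsilon$.

*Case II.* Put $R=3\varepsilon/\sigma$. Since $\sigma\ge6\varepsilon/L$, we have $R\le L/2$. Consider the policy with $p=1$ and $L(1-\tau)=R$. Its first gap is $\sigma(L-R)\ge\sigma L/2$. Using $\beta\le8\varepsilon/\sigma$ and $\sigma^2\ge36\bar\lambda_2\varepsilon/L$, its other weighted gaps are at most

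$$\bar\lambda_2(R+\beta)\le11\bar\lambda_2\varepsilon/\sigma\le\sigma L/2 .$$

So $\min f\le\sigma(L-R)$. An $(\varepsilon,\eta)$-Pareto policy thus has $\sigma L\tau\le\sigma(L-R)+2\varepsilon$. This gives $L(1-\tau)\ge\varepsilon/\sigma>\eta$.

*Case III.* Secondary gaps never exceed $2L$. So the policy with $\theta=1/2$, $\tau=0$ and $p=1$ has $f=4L\bar\lambda_2$. Every policy satisfies

$$f\ge\frac{g_1+\bar\lambda_2g_2}{2}\ge4L\bar\lambda_2+\frac{\sigma L\tau}{2}.$$

An $(\varepsilon,\eta)$-Pareto policy thus has $\sigma L\tau\le4\varepsilon$. This gives $\tau\le1/2$ and $L(1-\tau)\ge L/2>\eta$. ∎

### B.3 Proof of Theorem 5.1

**Part 1) A successful output has $z_{i(o)}\ge3/4$.** Let the output be within $\eta$ of a point of $\mathbb F$ with parameters $(\theta',\tau',z',p')$. On the secondary objectives, the two value vectors differ by $\beta(z-z')+\chi\mathbf 1$. Here $\chi=\Delta(p-p')$ in Case I, and $\chi=L(\tau-\tau')$ otherwise.

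The entries of $z-z'$ sum to zero, so averaging over the secondary objectives gives $|\chi|\le\eta$. In Cases II and III, Lemma B.2 then gives $\tau'<1$. Lemma B.1 yields $z'_i=1$ in all cases. Hence $\beta(1-z_i)\le2\eta$, that is, $z_i\ge3/4$.

**Part 2) Change of measure.** Let $E_l$ be the event that the output has $z_l\ge3/4$. Since $\sum_lz_l\le n/2$, at most $2n/3$ of these events occur together. Let $\mathbb Q_0$ and $\mathbb Q_o$ be the laws of the interaction and the output in the null instance and in instance $o$. Then

$$\frac1M\sum_o\mathbb Q_0(E_{i(o)})\le\frac23,\qquad\text{whereas}\qquad \mathbb Q_o(E_{i(o)})\ge\frac9{10}\ \text{ for every }o.$$

Let $N_o$ be the number of pulls of $o$. Each episode contains at most one pull, so $\sum_oN_o\le T$. Since $\Delta/L\le1/4$, the chain rule gives

$$\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_o)\le4(\Delta/L)^2\,\mathbb E_0N_o .$$

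By Pinsker's and Jensen's inequalities,

$$\frac9{10}-\frac23\le\sqrt{\frac{2\Delta^2T}{L^2M}},\qquad\text{and so}\qquad T\gtrsim\frac{H^3SA}{\Delta^2}.$$

In Case I, $\Delta\lesssim\eta/m$. This proves (a), and also (b) for $m=2$. In Cases II and III, $\Delta\lesssim\rho\eta$, which proves the rest of (b). ∎

## C Proof of Theorem 6.1

For uniform $\lambda$, we have $\mathrm{STCH}^\mu_\lambda(\pi)/\|\lambda\|_\infty=\iota+f_\mu(\mathbf V^\pi)$, where

$$f_\mu(x)=\bar\mu\log\sum_ie^{g_i(x)/\bar\mu}.$$

The function $f_\mu$ is convex, nonincreasing and 1-Lipschitz. Define $\hat f_\mu$ in the same way from $\hat g$.

**Part 1) Upper bound.** Replace Steps 1 and 2 of Algorithm 2 as follows. Let $x^0$ minimize $\hat f_\mu+\langle d,\hat g\rangle$ over $\hat{\mathbb V}$, with $d_i=\varepsilon/(4mH)$. Then $\hat f_\mu(x^0)\le\min_{\hat{\mathbb V}}\hat f_\mu+\varepsilon/4$.

By first-order optimality, $x^0$ maximizes $\langle w,\cdot\rangle$ over $\hat{\mathbb V}$ for $w=\mathrm{softmax}(\hat g(x^0)/\bar\mu)+d$. This vector satisfies $\|w\|_1\le5/4$ and

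$$w_i\ge\frac{e^{-H/\bar\mu}}{m}+d_i\ge\frac{\varepsilon_+}{4mH}.$$

So the conclusions of Lemma A.2 hold for $\hat f_\mu$ with $\rho=\varepsilon_+/(mH)\le2/m$. The argument of Section A.2 then applies with $f_\mu$ in place of $f$.

**Part 2) Lower bound.** Use Case III with $\bar\lambda_2=1$ and $\sigma=8\varepsilon_-/L$. By convexity of the exponential, every policy satisfies

$$f_\mu\ge\bar\mu\log2+\frac{g_1+g_2}{2}\ge\bar\mu\log2+4L+\frac{\sigma L\tau}{2}.$$

The policy with $\theta=1/2$, $\tau=0$ and $p=1$ has $g_1=g_2=4L$, and all its other gaps are at most $2L$. For this policy,

$$f_\mu\le\bar\mu\log2+4L+\frac{m\bar\mu}{2}e^{-2L/\bar\mu}.$$

Since $2L\ge H/16$, a successful output has $\sigma L\tau\le2\varepsilon_-$, and hence $\tau\le1/2$. This replaces Lemma B.2. The argument of Section B.3 now gives $T\gtrsim H^3SA/\Delta^2$ with $\Delta\lesssim\varepsilon_-\eta/(mH)$, as claimed. ∎
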